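\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\Ceq}{\stackrel{+}{=}}
\newcommand{\Cle}{\stackrel{+}{\leq}}
\newcommand{\gv}{\,\|\,}
\newcommand{\pa}{{\rm pa}}
\newcommand{\an}{{\rm an}}
\newcommand{\de}{{\rm de}}
\newcommand{\nd}{{\rm nd}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cF}{{\cal F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\vspace{0.2cm}\noindent #1}

\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}

\title{The algorithmic Markov condition\\ for an unbounded number of objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Janzing and Sch\"olkopf showed that the recursive, local, and global forms of the
algorithmic Markov condition agree up to constants that depend on the number $n$ of
strings. This dependence is at least linear, so the theorem says nothing about large
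collections of short strings.

We extend the three conditions to growing $n$ and prove that they remain equivalent with a
{\it total} error $O(\log n)$. The constant depends only on two local features of the
graph: the number of ancestors of a node, and the number of its children that screen it
off from a grandchild. The strings are arbitrary, and for fixed $n$ the original theorem
is recovered. For graphs of bounded in-degree, bounds on these two features are also
necessary.

The proof rests on a statistical inequality whose constant does not depend on the number
of variables. We also show, for every graph, that functional models satisfy the three
conditions with the same precision.
\end{abstract}

\tableofcontents

\section{Introduction to the Markov condition on large graphs}

The algorithmic Markov condition ties the causal structure of a collection of individual
objects to the information that their descriptions share. We first recall the theorem on
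which this theory rests and explain why it is confined to a few objects.

\subsection{Markov conditions for a fixed number of strings}
\label{Subsec:fixed}

Let the strings $x_1,\dots,x_n$ be the nodes of a directed acyclic graph (DAG). Write
$pa_j$ and $nd_j$ for the parents and non-descendants of $x_j$, and let a star denote a
shortest description. Theorem~3 of Janzing and Sch\"olkopf \cite{JS} states that the
following are equivalent:
\begin{eqnarray}
&&K(x_1,\dots,x_n)\Ceq \textstyle\sum_j K(x_j|pa_j^*)\,, \label{oldI}\\
&&I(x_j:nd_j|pa_j^*)\Ceq 0 \quad\hbox{for all } j\,, \label{oldII}\\
&&I(S:T|R^*)\Ceq 0 \quad\hbox{whenever $R$ d-separates $S$ and $T$}\,. \label{oldIII}
\end{eqnarray}
Their Theorem~4 derives these conditions from a functional model with independent noise.
Both theorems treat $n$ as a constant. As noted in \cite[Section~3.2]{JS}, this excludes
even a sequence of coin tosses, unless the tosses are merged into a few groups.

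Two examples on the graph without edges show that better bookkeeping cannot remove the
restriction.

\begin{enumerate}
\item {\it Overhead at each node.} If all strings are empty, (\ref{oldIII}) holds up to
$O(\log n)$. The two sides of (\ref{oldI}) differ by at least $n-O(\log n)$.
\item {\it Dependence spread over many nodes.} Take $n/2$ random bits and write each of
them on two nodes. Then (\ref{oldII}) holds with an absolute constant, although two halves
of the graph share about $n/2$ bits.
\end{enumerate}

These examples tell us how to state the conditions for large $n$. The recursive form should
use one short program for all nodes, so that a node may cost a fraction of a bit. The local
condition should refer to sets of nodes. The main difficulty is then to {\it construct} a
program that treats all $n$ nodes separately from independence statements that involve only
three groups of nodes each. Applying such statements one node at a time loses a constant
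$n$ times.

Theorem~\ref{main} gives this construction. Theorem~\ref{sharp} shows that, for bounded
in-degree, it covers exactly the classes of graphs for which such a construction exists.
Theorem~\ref{func} treats functional models. Fig.~\ref{compare} summarizes the comparison.

\begin{figure}[t]
\centering
{\small
\begin{tabular}{lll}
 & {\bf in \cite{JS}} & {\bf here}\\[0.15cm]
number of nodes & constant & arbitrary\\
recursive form & one program per node & one code for all nodes\\
local condition & single nodes & antichains\\
error in the equivalence & at least linear in $n$ & $O_k(\log n)$ on $k$-tame graphs\\
model implies Markov & error depends on $n$ & $O(\log n)$ on all graphs
\end{tabular}}
\caption{\label{compare}{\small Few versus many objects. Every DAG with $n$ nodes is
$n$-tame (Definition~\ref{tame}).}}
\end{figure}

\subsection{Earlier work}

Steudel, Janzing, and Sch\"olkopf \cite{SJS} extended the equivalence to submodular
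information measures. Ebtekar, Wang, and Janzing \cite{EWJ} used it to decompose randomness
deficiencies. For Kolmogorov complexity, both papers keep the number of nodes constant. For
Shannon entropy, Kenig \cite{Kenig} bounds the violation of a d-separation statement by the
sum of the local violations. Our problem goes in the opposite direction.

The closest statistical result that we know is due to Austin \cite{Austin}. It shows that a
measure with small dual total correlation is a mixture of measures that are near products
in a normalized transportation distance. We need an information divergence without
normalization by $n$, and we need it for Bayesian networks. Recognizing product structure
from bipartitions is also the idea of the quantum product test \cite{HM}.

Several of our tools are borrowed. Conditioning on a random set of variables is the pinning
method \cite{Montanari,RT,Austin}. The induction in Section~\ref{Sec:stat} is inspired by
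the Aldous--Hoover representation of exchangeable arrays \cite{Aldous}, although we assume
no symmetry. Its random tables come from the functional representation lemma \cite{EK}.
Lemma~\ref{stoch} is a known fact of algorithmic statistics \cite{VS}, and
Lemma~\ref{cons} is a form of Levin's conservation law \cite{Levin}. We prove both in the
versions needed. The lower bound in Section~\ref{Sec:sharp} uses the acyclic side
information argument from index coding \cite{BBJK}.

Section~\ref{Sec:main} states the main theorem and proves its easier implications.
Sections~\ref{Sec:stat} and~\ref{Sec:alg} prove the remaining one, first for random
variables and then for strings. Sections~\ref{Sec:sharp} and~\ref{Sec:func} deal with
sharpness and with functional models.

\section{Markov conditions for many individual objects}
\label{Sec:main}

\subsection{Graphs and algorithmic information}

Let $G$ be a DAG on $V=\{1,\dots,n\}$. For $U\subseteq V$, let $\pa(U)$ be the set of nodes
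outside $U$ with a child in $U$. The sets $\an(U)$ of ancestors and $\de(U)$ of descendants
{\it include} $U$, and $\nd(U):=V\setminus\de(U)$. We call $U$ {\it ancestral} if
$\an(U)=U$. An {\it antichain} $J$ is a set in which no two distinct nodes are joined by a
directed path. It satisfies $\pa(J)\subseteq\nd(J)$. Grouping the nodes by the length of the
longest directed path ending in them gives antichains, the {\it layers} of $G$.

A {\it separation} is a triple $\tau=(S,T,R)$ of disjoint sets such that $R$ d-separates
$S$ and $T$. We use the following form of the moralization criterion \cite{LDLL}.
\begin{enumerate}
\item[(M)] A triple of disjoint sets is a separation if and only if $\an(S\cup T\cup R)$
has a partition into $S'\supseteq S$, $T'\supseteq T$, and $R$ such that, for each of its
nodes $j$, the family $\{j\}\cup\pa(j)$ lies in $S'\cup R$ or in $T'\cup R$.
\end{enumerate}

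We write $x_U$ for the tuple of strings on $U$ and put $x:=x_V$. Logarithms are binary,
programs are self-delimiting, and $K$ is prefix complexity. The graph $G$ is background
information available to every program. All arguments remain valid with any background
from which $G$ is computed by a fixed rule. Let $b^*$ be the first shortest program for $b$
in a fixed enumeration of the halting computations. Set
\[
K(a\gv b):=K(a,b)-K(b)\,,\qquad
I(a:b\gv c):=\max\{0,\,K(a\gv c)-K(a\gv b,c)\}\,,
\]
omitting $c$ if it is empty. The following facts are standard \cite{LV,GTV}.

\begin{enumerate}
\item[(K1)] $b^*$ and $(b,K(b))$ can be computed from each other, and
$K(a\gv b)\Ceq K(a|b^*)$. Thus $I(a:b\gv c)\Ceq I(a:b|c^*)$ in the notation of \cite{JS}.
\item[(K2)] $K$ is monotone and submodular on tuples up to an absolute constant. In
particular, $K(a\gv b)\Cle K(a\gv b')+K(b'\gv b)$.
\item[(K3)] If a program $p$ with input $b^*$ enumerates a semimeasure $P$ from below, then
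$K(a\gv b)\Cle -\log P(a)+|p|$.
\end{enumerate}

Since there are exponentially many sets of nodes, a set can itself carry information about
the data. A set chosen at random does not:

\begin{Lemma}[random selections]${}$\\ \label{select}
Let $\rho$ be a finitely supported distribution with rational values. For all strings $y,z$
we have $\E_{U\sim\rho}\,I(U:y\gv z)\Cle K(\rho)$.
\end{Lemma}

\pf{Proof:} By (K1)--(K3), $I(U:y\gv z)\Cle K(\rho)-\log\rho(U)-K(U|(y,z)^*)$. The last two
terms together have expectation at most $0$ by the inequalities of Jensen and Kraft. $\Box$

\vspace{0.2cm}
We also need to supply many shortest descriptions without paying for each one.

\begin{Lemma}[cost of many stars]${}$\\ \label{stars}
If the list $y_1,\dots,y_M$ is computed from $y$ by a program of length $O(1)$, then
$K(y_1^*,\dots,y_M^*\gv y)=O(\log 2M)$.
\end{Lemma}

\pf{Proof:} We have
$K(y,K(y_i))\Cle K(y_i)+K(y|y_i^*)\Ceq K(y_i,y)\leq K(y)+O(\log 2M)$.
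Hence $K(K(y_i)|y^*)\leq s$ for all $i$, with an integer $s=O(\log 2M)$. The set of pairs
$(i,a)$ with $a\geq K(y_i)$ and $K(a|y^*)\leq s$ can be enumerated from $y^*$ and $s$. It has
at most $M2^s$ elements. Given its size, we can list it completely, and the least $a$ paired
with $i$ is $K(y_i)$. Now use (K1). $\Box$

\subsection{Equivalence of the Markov conditions}

\begin{Definition}[code]${}$\\
A code is a program $p$ that, given a node $j$ and a string $w$, enumerates a semimeasure
$P_j(\cdot|w)$ from below. Let $pa_j^\star$ be the list of the shortest descriptions
$(x_Z)^*$ for $Z\subseteq\pa(j)$. The cost of $U\subseteq V$ is
\[
\ell_p(U):=-\sum_{j\in U}\log P_j(x_j|pa_j^\star)\,.
\]
The code is called plain if it uses its input $pa_j^\star$ only to recover $x_{\pa(j)}$.
\end{Definition}

For one node of bounded in-degree, $pa_j^\star$ is equivalent to $pa_j^*$ up to $O(1)$ bits
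by Lemma~\ref{stars}.

\begin{Definition}[tame graphs]${}$\\ \label{tame}
An edge $u\to v$ is screening if some child of $v$ is not a child of $u$. A DAG is $k$-tame
if every node has at most $k$ ancestors, itself included, and at most $k$ outgoing screening
edges.
\end{Definition}

Induced subgraphs of a $k$-tame graph are $k$-tame. The graph of a coin with any number of
tosses is $2$-tame. Further examples with bounded $k$ are the DAGs of bounded degree and
depth, and the transitively closed DAGs of bounded in-degree. The latter include arrays whose
entries depend on a row object, a column object, and a common mechanism.

\begin{Theorem}[equivalence of Markov conditions for many strings]${}$\\ \label{main}
For all $k$ and $c$ there is a constant $c'$ with the following property. Let $G$ be a
$k$-tame DAG with any number $n$ of nodes, let $x_1,\dots,x_n$ be arbitrary strings, and let
$\eps\geq\log 2n$. If one of the following conditions holds, then all three hold with $c'$ in
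place of $c$.
\begin{enumerate}[{\em I.}]
\item {\bf Recursive form:} there is a code $p$ with
\[
|p|\leq c\eps\qquad\hbox{and}\qquad \ell_p(V)\leq K(x)+c\eps\,.
\]
\item {\bf Local Markov condition:} for every antichain $J$,
\[
d(J):=I(x_J:x_{\nd(J)}\gv x_{\pa(J)},J)\leq c\,(\eps+I(J:x))\,.
\]
\item {\bf Global Markov condition:} for every separation $\tau=(S,T,R)$,
\[
I(x_S:x_T\gv x_R,\tau)\leq c\,(\eps+I(\tau:x))\,.
\]
\end{enumerate}
\end{Theorem}

The terms $I(J:x)$ and $I(\tau:x)$ account for selection bias. Even among independent coin
tosses, someone who has seen the outcomes can select two sets that carry the same string.

To recover \cite[Theorem~3]{JS}, fix $n$ and take $k=n$ and $\eps=\log 2n$. Sets of nodes
then have complexity $O(1)$, so III is (\ref{oldIII}), and II is equivalent to (\ref{oldII})
by the chain rule. The code $P_j(y|w)=2^{-K(y|w)}$ has cost $\sum_jK(x_j|pa_j^*)+O(1)$, which
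is optimal among codes of bounded length by (K3) and Lemma~\ref{stars}. The inequality $\Cle$
in (\ref{oldI}) always holds, so I is (\ref{oldI}).

In the proof of Theorem~\ref{main}, implicit constants depend only on $k$, $c$, and the
universal machine. We may take $\eps$ to be an integer. Note that $G$ has at most $k$ layers.

\pf{Proof of Theorem~\ref{main}, first part:} I $\Rightarrow$ II: Fix an antichain $J$. List
the intersections of the layers with $\nd(J)$, then $J$, then the intersections of the layers
with $\de(J)\setminus J$. This partitions $V$ into at most $2k+1$ antichains $J'$, each
preceded by its parents. Lemma~\ref{stars} with $M\leq 2^kn$ and (K3) give
\begin{equation}\label{blockcode}
K(x_{J'}\gv x_{\pa(J')},J)\leq\ell_p(J')+O(\eps)\,.
\end{equation}
We use this for all $J'\neq J$ in the chain rule and obtain
\[
K(x\gv J)\leq \ell_p(V)-\ell_p(J)+K(x_J\gv x_{\nd(J)},J)+O(\eps)\,.
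\]
By I, the left side is at least $\ell_p(V)-I(J:x)-O(\eps)$. Hence
$K(x_J\gv x_{\nd(J)},J)\geq\ell_p(J)-I(J:x)-O(\eps)$. Together with (\ref{blockcode}) for
$J'=J$, this gives II.

II $\Rightarrow$ III: Compute $S',T'$ as in (M) from $\tau$. Split each layer of
$\an(S\cup T\cup R)$ into the nodes whose family lies in $S'\cup R$ and the other nodes.
Starting from $A=\emptyset$, add these at most $2k$ antichains to $A$ in the order of the
layers, and consider
\[
F(A):=I(x_{S'\cap A}:x_{T'\cap A}\gv x_{R\cap A},\tau)\,.
\]
If the families of the next antichain $J$ lie in $S'\cup R$, then
\begin{eqnarray*}
F(A\cup J)&\Cle& I(x_{S'\cap A},x_J:x_{T'\cap A}\gv x_{R\cap A},\tau)\\
&\Cle& F(A)+K(x_J\gv x_{\pa(J)},\tau)-K(x_J\gv x_{\nd(J)},\tau)\\
&\Cle& F(A)+d(J)+I(\tau:x\gv J)\,.
\end{eqnarray*}
The other case is symmetric. Since $J$ is computed from $\tau$, both $I(J:x)$ and
$I(\tau:x\gv J)$ are $\Cle I(\tau:x)$. Summing over the steps gives III.

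III $\Rightarrow$ II: By (M), $(J,\nd(J)\setminus\pa(J),\pa(J))$ is a separation, and it
carries the same information as $J$. This step holds for every DAG with an absolute loss.
$\Box$

\vspace{0.2cm}
It remains to prove II $\Rightarrow$ I. We will use II only through the following consequence
of Lemma~\ref{select}: for every rational distribution $\rho$ on antichains,
\begin{equation}\label{avg}
\E_{J\sim\rho}\,d(J)=O(\eps+K(\rho))\,.
\end{equation}

\section{Markov kernels from approximate statistical independences}
\label{Sec:stat}

In this section all random variables take finitely many values, $H$ is Shannon entropy, and
$D$ is relative entropy. For variables $X_v$ on the nodes of a DAG put
\[
\delta(U):=H(X_U|X_{\pa(U)})-H(X_U|X_{\nd(U)})\,.
\]
For an antichain this is the conditional mutual information
$I(X_U;X_{\nd(U)}|X_{\pa(U)})$.

\begin{Theorem}[stability of the statistical Markov condition]${}$\\ \label{stat}
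For every $k$ there is a positive integer $c_k$ with the following property. From a $k$-tame
DAG $G$ one can compute a rational distribution $\rho_G$ on its antichains such that, for
every joint distribution $\pi$ of $(X_v)_{v\in V}$, some distribution
$Q(y)=\prod_jQ_j(y_j|y_{\pa(j)})$ satisfies
\[
-2\log\sum_y\sqrt{\pi(y)Q(y)}\;\leq\; c_k\,\E_{J\sim\rho_G}\,\delta(J)\,.
\]
\end{Theorem}

The left side is the R\'enyi divergence of order $1/2$. It cannot be replaced by
$D(\pi\|Q)$. For $n$ copies of one fair bit on the graph without edges, $\delta(J)\leq1$ for
all $J$, whereas $D(\pi\|Q)\geq n-1$ for all product distributions $Q$.

\subsection{Simulating an array with shared randomness}

We first observe that
\begin{equation}\label{subadd}
\delta(U_1\cup U_2)\leq\delta(U_1)+\delta(U_2)\qquad\hbox{if } U_1\subseteq\nd(U_2)\,.
\end{equation}
Indeed, put $U=U_1\cup U_2$ and expand both entropies in $\delta(U)$ by the chain rule, with
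$U_1$ first. Then use $\pa(U_1)\subseteq\pa(U)$, $\pa(U_2)\subseteq U_1\cup\pa(U)$,
$\nd(U)\subseteq\nd(U_1)$, and $U_1\cup\nd(U)\subseteq\nd(U_2)$.

We {\it mark} the screening edges of $G$, and we let induced subgraphs inherit the marks. A
{\it ground graph} is such a subgraph, possibly with additional isolated nodes. At most $k$
marked edges leave each node. If $u\to v$ is unmarked, every child of $v$ is a child of $u$.
A set $f$ of ground nodes is {\it closed} if $v\in f$ implies $u\in f$ for every unmarked edge
$u\to v$. For instance, parent sets in $G$ are closed.

\begin{Definition}[array]${}$\\
An array of rank $r$ consists of a ground graph with variables $X_v$, a family $\cF$ of
distinct closed sets of equal size with $|\an(f)|\leq r$, and variables $Y_f$ for $f\in\cF$.
Its extended graph has an additional sink $Y_f$ with parent set $f$ for each $f\in\cF$.
\end{Definition}

For an array, $\delta$ refers to the extended graph, and $X_U$ denotes the variables on any
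set $U$ of its nodes. We identify a subfamily of $\cF$ with its set of sinks.

We call a quantity {\it small} if it is at most $\sum_Ja_J\delta(J)$, where $J$ runs over
antichains, the rational numbers $a_J\geq0$ are computed from the graph and do not depend on
the joint distribution, and $\sum_J a_J$ is bounded in terms of $k$ and $r$. Bounded sums and
rational averages of small quantities are small. Applying (\ref{subadd}) to the layers shows
that $\delta(U)$ is small for every set $U$.

\begin{Lemma}[shared randomness]${}$\\ \label{array}
For every array of rank $r$ the following statements hold.
\begin{enumerate}[{\em (a)}]
\item There is a variable $W$ such that $I(W;X,Y)$ and $\sum_fH(Y_f|X_f,W)-H(Y|X)$ are small.
\item There is a variable $W$ such that $I(W;X)$ is small and every $Y_f$ is a function of
$(X_f,W)$.
\end{enumerate}
\end{Lemma}

\pf{Proof:} We first show that (a) implies (b). Take $W$ from (a). For each $f$ we form a
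random table $\Theta_f$ that assigns a value of $Y_f$ to every value $\xi$ of $X_f$. Given
$(X,Y,W)$, put $\Theta_f(X_f):=Y_f$. Draw all other entries independently from the law of
$Y_f$ given $X_f=\xi$ and $W$, choosing this law arbitrarily where it is undefined.

Compare the law of $\Theta$ given $(X,W)$ with the law under which {\it all} entries are drawn
independently in this way. The second law does not depend on $X$. Hence $I(\Theta;X|W)$ is at
most the expected relative entropy between the two laws, which is
$\sum_fH(Y_f|X_f,W)-H(Y|X,W)$. It follows that $I(\Theta,W;X)$ is at most the sum of the two
quantities in (a), so $(\Theta,W)$ satisfies (b).

We prove (a) by induction on $r$. For $r=0$ we have $\cF\subseteq\{\emptyset\}$. A constant
$W$ works, since the second quantity is then $\delta(\cF)$. Let $r\geq1$.

\pf{{\it Step 1: simulating the descendants of a set.}} Fix a set $C$ of ground nodes. Let $A$
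be the ancestral set of ground nodes outside $\de(C)$. Let $B$ consist of the nodes of the
extended graph that lie in $\de(C)$ and are ancestors of some sink $Y_f$, possibly the sink
itself. For $v\in B$ define its set of inputs by
\[
e(v):=\{u\in A:\ u\hbox{ has a child in }\an(v)\cap B\}\,.
\]
Each parent of $v$ lies in $e(v)$ or is a node $v'\in B$ with $e(v')\subseteq e(v)$. The set
$e(v)$ is closed: if $u\to u'$ is unmarked, then every child of $u'$ in the extended graph is
a child of $u$. Moreover $|\an(e(v))|\leq r-1$, because $v$ has at most $r$ ground ancestors
and one of them is in $C$.

Let $B_s:=\{v\in B:|e(v)|<s\}$, so that $B_0=\emptyset$ and $B_r=B$. We construct $W_s$ such
that $I(W_s;X_A)$ is small and $X_v$ is a function of $(X_{e(v)},W_s)$ for all $v\in B_s$.
These properties concern only the joint law of $W_s$ and $X_{A\cup B_s}$. We may therefore
take $W_s$ to be independent of the remaining variables, given $X_{A\cup B_s}$. Let $W_0$ be
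constant.

Given $W_s$, group the nodes with $|e(v)|=s$ into blocks according to $e(v)$, and let $Y'_e$
be the tuple of variables in block $e$. Conditionally on each value of $W_s$, the variables
$(X_A,Y')$ form an array of rank $r-1$. Let $\delta'$ be its function $\delta$, averaged over
$W_s$. We claim that all values of $\delta'$ are small.

First let $\cE$ be a set of blocks, and let $U$ be the set of their nodes. Then $X_{\pa(U)}$ is
a function of $W_s$ and the $X_e$ with $e\in\cE$. The sets $A$, $B_s$, and the other blocks lie
in $\nd(U)$, and $W_s$ is independent of $X_U$ given $X_{\nd(U)}$. Therefore
$\delta'(\cE)\leq\delta(U)$.

Next let $U\subseteq A$. Put $N:=A\setminus\de(U)$, and let $\cE$ be the set of blocks with
$e\subseteq N$. Then
\begin{eqnarray*}
\delta'(U)&=&H(X_U|X_{\pa(U)},W_s)-H(X_U|X_N,Y'_\cE,W_s)\\
&\leq&\delta(U)+I(X_U;W_s|X_N)+I(X_U;Y'_\cE|X_N,W_s)\\
&\leq&\delta(U)+I(W_s;X_A)+\delta'(\cE)\,.
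\end{eqnarray*}
Sets containing both ground nodes and blocks are covered by (\ref{subadd}). This proves the
claim.

Apply (b) for rank $r-1$ separately for each value of $W_s$. The coefficients $a_J$ do not
depend on that value. We obtain $W'$ such that $I(W';X_A|W_s)$ is small and each $Y'_e$ is a
function of $(X_e,W_s,W')$. Put $W_{s+1}:=(W_s,W')$.

Now let $\cF_C:=\{f:\an(f)\cap C=\emptyset\}$. We have
\[
I(W_r;X_A,Y_{\cF_C})\leq I(W_r;X_A)+I(X_B;Y_{\cF_C}|X_A)\leq I(W_r;X_A)+\delta(\cF_C)\,.
\]
Draw $W^C$ afresh from the law of $W_r$ given $(X_A,Y_{\cF_C})$. Then $I(W^C;X,Y)$ is small,
and for $f\in\cF_C$,
\begin{equation}\label{hf}
H(Y_f|X_f,W^C)=H(Y_f|X_f,W_r)\leq
H\big(Y_f\,\big|\,X_f,(X_v)_{v\in B,\,e(v)\subseteq f}\big)=:h_f(C)\,.
\end{equation}

The function $h_f$ is non-increasing on the sets $C$ disjoint from $\an(f)$. Indeed, if
$e(v)\subseteq f$, then all ancestors of $v$ outside $\de(C)$ lie in $\an(f)$. Enlarging $C$
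outside $\an(f)$ therefore keeps $v$ in $B$ and does not change $e(v)$.

\pf{{\it Step 2: pinning.}} Put $\alpha:=1/(r+1)$. Label the ground nodes independently as
{\it visible}, {\it hidden}, or {\it absent}, with probabilities $\alpha/2$, $\alpha/2$, and
$1-\alpha$. Let $C$ be the set of nodes that are not absent, and put
$\bar h_f:=\E\,h_f(C\setminus\an(f))$. We show that $\sum_f\bar h_f-H(Y|X)$ is small.

Let $N(f)$ consist of $\an(f)$ and the endpoints of the marked edges leaving it, so that
$|N(f)|\leq r(k+1)$. Call $f$ a candidate if the nodes of $f$ are visible, those of
$\an(f)\setminus f$ are hidden, and those of $N(f)\setminus\an(f)$ are absent. This has
probability at least $\eta:=(\alpha/2)^{r(k+1)}$. Discarding candidates by independent coin
tosses, we obtain a random family $\cE$ that contains each $f$ with probability exactly $\eta$.
Conditioning on $f\in\cE$ only removes the nodes of $N(f)$ from $C\setminus\an(f)$. By
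monotonicity,
\begin{equation}\label{cond}
\E\big[h_f(C\setminus\an(f))\,\big|\,f\in\cE\big]\geq\bar h_f\,.
\end{equation}

Let $f,g\in\cE$ be distinct, and put $T:=\an(g)\setminus\an(f)\subseteq C\setminus\an(f)$. The
visible nodes of $\an(f)$ are those of $f$. Hence $T$ contains $g\setminus f$, which is
nonempty because $|g|=|f|$.

No edge leads from a node $u\in\an(f)\setminus f$ into $T$. Otherwise there would be a directed
path from $u$ to $g$ with all nodes after $u$ in $T$. Take a shortest one, with first edge
$u\to t$. This edge is unmarked, since $t$ is not absent. If $t\in g$, closedness gives
$u\in g$, although $u$ is hidden. If $t\notin g$, the next node on the path is a child of $u$,
and the path can be shortened. Both cases are impossible.

It follows that, in Step~1 for the set $C\setminus\an(f)$, the sink $Y_g$ and the nodes of
$g\setminus f$ belong to $B$ and have their inputs in $f$. Using (\ref{cond}) and the chain
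rule, we obtain
\begin{eqnarray*}
\eta\sum_f\bar h_f&\leq&\E\sum_{f\in\cE}H(Y_f|X_{\bigcup\cE},Y_{\cE\setminus\{f\}})
\;\leq\;\E\,H(Y_\cE|X_{\bigcup\cE})\\
&=&\E\,\delta(\cE)+\E\,H(Y_\cE|X,Y_{\cF\setminus\cE})
\;\leq\;\E\,\delta(\cE)+\eta\,H(Y|X)\,.
\end{eqnarray*}
For the last inequality, order $\cF$ and use
$H(Y_\cE|X,Y_{\cF\setminus\cE})\leq\sum_{f\in\cE}H(Y_f|X,(Y_g)_{g<f})$. Division by $\eta$
completes Step~2.

\pf{{\it Step 3: covering the whole family.}} Color the ground nodes uniformly and
independently with $r+1$ colors, and let $C_0,\dots,C_r$ be the color classes. Let $W$ consist
of the coloring and of $W^{C_0},\dots,W^{C_r}$, drawn independently given the coloring and
$(X,Y)$. Then $I(W;X,Y)\leq\E\sum_iI(W^{C_i};X,Y)$ is small. For each $f$, some color is
missing from $\an(f)$. The class of the first such color has the same law as
$C\setminus\an(f)$ in Step~2. By (\ref{hf}), $H(Y_f|X_f,W)\leq\bar h_f$, and (a) follows from
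Step~2. $\Box$

\subsection{Constructing the kernels}

\noindent Proof of Theorem~\ref{stat}: Each layer $L$ of $G$ defines an array of rank $2k$.
Its ground graph consists of the earlier layers and of isolated nodes that carry constants.
For $j\in L$, let $f_j$ consist of $\pa(j)$ and $k-|\pa(j)|\geq1$ isolated nodes reserved for
$j$, and put $Y_{f_j}:=X_j$. The sets $f_j$ are distinct, closed, and of size $k$. The value of
$\delta$ on an antichain of this array is at most its value on the corresponding antichain
of $G$.

Take the variables from Lemma~\ref{array}(a) for all layers, each drawn independently from its
conditional law given the variables of its array, and let $W$ be their tuple. Then $I(W;X)$ and
$\sum_jH(X_j|X_{\pa(j)},W)-H(X)$ are small. Let $\pi_w$ be the law of $X$ given $W=w$, and put
$Q_w(y):=\prod_j\pi_w(y_j|y_{\pa(j)})$, with undefined conditionals chosen arbitrarily. The
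quantity
\[
\E_w\big[D(\pi_w\|\pi)+D(\pi_w\|Q_w)\big]=2I(W;X)+\sum_jH(X_j|X_{\pa(j)},W)-H(X)
\]
is small. By Jensen's inequality, the expression in brackets is at least
$-2\log\sum_y\sqrt{\pi(y)Q_w(y)}$. Choose the best $w$. Finally, let $c_k$ bound the sum of the
coefficients $a_J$, put $\rho_G(J):=a_J/c_k$, and add the remaining mass to $J=\emptyset$.
$\Box$

\section{Codes from algorithmic independences}
\label{Sec:alg}

Theorem~\ref{stat} needs a distribution, whereas we have only one tuple of strings. We first
treat tuples that are typical for a simple distribution. We then use the Markov condition to
reduce the general case to this one.

\subsection{Strings that are typical for a simple distribution}

Call a tuple $y$ {\it $a$-stochastic given $z$} if there is a finitely supported rational
distribution $\mu$ on tuples with the same number of entries such that
\[
K(\mu\gv z)\leq a\qquad\hbox{and}\qquad-\log\mu(y)\leq K(y\gv z)+a\,.
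\]

\begin{Lemma}[kernels for stochastic tuples]${}$\\ \label{transfer}
Let $a\geq1$, let $G'$ be a $k$-tame DAG with $K(G')\leq a$, and let $y$ be a tuple on its
nodes that is $a$-stochastic given $z$. Suppose that, with $\pa$ and $\nd$ taken in $G'$,
\[
\E_{U\sim\rho_{G'}}\,I(y_U:y_{\nd(U)}\gv y_{\pa(U)},U,z)\leq a\,.
\]
Then there are finite rational tables of Markov kernels $Q_j$ for $G'$ with
$K((Q_j)_j\gv z)=O(a)$ whose product satisfies $-\log Q(y)\leq K(y\gv z)+O(a)$.
\end{Lemma}

\pf{Proof:} For $y'$ in the support of $\mu$ put
\[
i_U(y'):=\log\mu(y'_U|y'_{\nd(U)})-\log\mu(y'_U|y'_{\pa(U)})\,.
\]
Describe $y$ in three stages: $y_{\pa(U)}$, then $y_U$, then the rest. Using $\mu$ in the first
and third stage gives
\[
K(y\gv U,z)\leq-\log\mu(y)+\log\mu(y_U|y_{\pa(U)})+K(y_U\gv y_{\pa(U)},U,z)+O(a)\,.
\]
The left side is at least $-\log\mu(y)-I(U:y\gv z)-O(a)$. Hence
\[
-\log\mu(y_U|y_{\pa(U)})\leq K(y_U\gv y_{\pa(U)},U,z)+I(U:y\gv z)+O(a)\,.
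\]
By (K3), also $K(y_U\gv y_{\nd(U)},U,z)\leq-\log\mu(y_U|y_{\nd(U)})+O(a)$. These two bounds,
the hypothesis, and Lemma~\ref{select} give $\E_U\,i_U(y)\leq b$ for a positive integer
$b=O(a)$. So $y$ belongs to the set $F_0$ of all $y'$ in the support of $\mu$ with
$\E_U\,i_U(y')\leq b$. This set can be computed from $\mu,G',b$.

Let $s$ be a positive integer, to be chosen below. Consider any $F\subseteq F_0$ with
$\mu(F)\geq2^{-s}$, and put $\pi:=\mu(\cdot|F)$. Then $D(\pi\|\mu)\leq s$. Under $\pi$, the
entropy $H(X_U|X_{\pa(U)})$ is at most the corresponding cross entropy with $\mu$, while
$H(X_U|X_{\nd(U)})$ is at least its cross entropy minus $s$. Therefore
$\E_U\,\delta(U)\leq b+s$. By Theorem~\ref{stat} and continuity, there are rational kernels with
\[
\sum_{y'}\sqrt{\pi(y')Q(y')}>\beta:=2^{-c_k(b+s)}\,,
\]
and exhaustive search finds them. Let $F':=\{y'\in F:Q(y')\geq\beta^2\pi(y')/4\}$. The terms
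outside $F'$ contribute at most $\beta/2$ to the sum. Those in $F'$ contribute at most
$\sqrt{\pi(F')}$. Hence $\mu(F')\geq2^{-s}\beta^2/4$.

Start with $F=F_0$, and replace $F$ by $F\setminus F'$ as long as $\mu(F)\geq2^{-s}$. This
process is computed from $\mu,G',b,s$ and has at most $2^{s+2}\beta^{-2}$ rounds. If $y$ were in
the final set $F$, then (K3) for $\mu(\cdot|F)$ would give
$K(y\gv z)\leq-\log\mu(y)-s+O(a+\log s)$. Choosing $s$ to be a large enough constant multiple of
$a$ rules this out. So $y$ is removed in some round, whose number takes $O(a)$ bits to specify.
The kernels of that round satisfy $Q(y)\geq\beta^2\mu(y)/4$. $\Box$

\subsection{Arbitrary strings}

Not every tuple is stochastic. However, all tuples that fail to be stochastic contain the same
piece of information.

\begin{Lemma}[common information of non-stochastic tuples]${}$\\ \label{stoch}
For every $z$ and every integer $\kappa\geq\log 4n$ there is a string $\omega$ with
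$K(\omega\gv z)\geq\kappa-O(\log\kappa)$ such that every tuple $y$ with at most $n$ entries is
$O(\kappa)$-stochastic given $z$ or satisfies $K(\omega\gv y,z)=O(\log\kappa)$.
\end{Lemma}

\pf{Proof:} Let $\omega$ be the number of programs of length at most $\kappa$ that halt on input
$z^*$, and let $t$ be their largest running time. From $\omega,\kappa,z^*$ we can compute $t$ and
a string that none of these programs prints. This gives the lower bound.

Suppose that a shortest program for $y$ given $z^*$ halts within $t$ steps. Consider the finitely
many programs $p$ that print a tuple with the right number of entries within $t$ steps. Weighting
their outputs by $2^{-|p|}$ and normalizing gives the required $\mu$.

Otherwise, we can find a shortest program for $y$ given $z^*$ from $(y,z)^*$ and $O(1)$ bits, by
(K1) and Lemma~\ref{stars}. Its running time exceeds $t$, so together with $\kappa$ and $z^*$ it
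yields $\omega$. $\Box$

\vspace{0.2cm}
The Markov condition prevents $\omega$ from appearing independently in different parts of the
graph. We use this to locate a bounded number of nodes outside whose descendants
Lemma~\ref{transfer} applies.

\pf{Proof of Theorem~\ref{main}, second part:} II $\Rightarrow$ I: Call a set of nodes
{\it simple} if its complexity is $O(\log 2n)$. By (\ref{avg}) for point masses, every simple
antichain $J$ satisfies
\begin{equation}\label{simple}
K(x_J\gv x_{\pa(J)})\leq K(x_J\gv x_{\nd(J)})+O(\eps)\,.
\end{equation}
Call a simple antichain $J$ {\it good} if there is a code with $|p|=O(\eps)$ and
$\ell_p(J)\leq K(x_J\gv x_{\pa(J)})+O(\eps)$. A single node $j$ is good, by the semimeasure
$2^{-K(\cdot|(x_{\pa(j)})^*)}$.

If an antichain $J$ is partitioned into $O(1)$ good sets $J_i$, then it is good. Indeed, we can
combine the codes, and (\ref{simple}) gives
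\[
\sum_iK(x_{J_i}\gv x_{\pa(J_i)})\leq
\sum_iK(x_{J_i}\gv x_{\pa(J)},x_{J_1},\dots,x_{J_{i-1}})+O(\eps)
=K(x_J\gv x_{\pa(J)})+O(\eps)\,.
\]
The same calculation, with the earlier layers as conditions, shows that I holds if all layers are
good. It therefore suffices to prove the following claim and take $Z=\emptyset$.

\begin{quote}
{\it Claim.} If $J$ is a simple antichain and $Z\subseteq\pa(j)$ for all $j\in J$, then $J$ is
good.
\end{quote}

We use downward induction on $|Z|$. If $|Z|\geq k$, then $J$ is empty. The recursion has depth at
most $k$, and each step names only $O(1)$ new nodes, so all implicit constants stay bounded. Let
$J$ be nonempty and put $z:=x_Z$.

\pf{{\it Step 1: moving $Z$ to the background.}} Put $D_0:=\an(Z)\setminus Z$, so that $|D_0|<k$.
Let $V'$ be the set of nodes of $G-Z$ that are not descendants of $D_0$ in $G-Z$, and let $G'$ be
the graph induced on $V'$. Then $V'$ is disjoint from $\an(Z)$, and its nodes have all their
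parents in $V'\cup Z$. Consequently a directed path of $G$ between two nodes of $V'$ stays in $V'$.

Let $A$ be a simple ancestral set of $G'$, and let $U$ be an antichain of the graph induced on $A$.
Then $U$ is an antichain of $G$, with $\pa(U)\subseteq\pa_A(U)\cup Z$ and
$\nd_A(U)\cup Z\subseteq\nd(U)$. Here the subscript refers to the induced graph. By (K2),
\begin{equation}\label{inherit}
I(x_U:x_{\nd_A(U)}\gv x_{\pa_A(U)},U,z)\leq d(U)+O(\eps)\,.
\end{equation}
For two simple ancestral sets $A,A'$ of $G'$, apply the chain rule to the intersections of
$A\setminus A'$ with the layers. Each term is $O(\eps)$ by (\ref{simple}), so
\begin{equation}\label{modular}
I(x_A:x_{A'}\gv x_{A\cap A'},z)=O(\eps)\,.
\end{equation}

\pf{{\it Step 2: finding stochastic ancestral sets.}} Let $\theta$ be a large constant multiple of
$\eps$. Take $\omega$ from Lemma~\ref{stoch} for $\kappa:=(k+3)\theta$, and put
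$\varphi(A):=K(\omega\gv x_A,z)$. For any strings $u,v,w$, (K2) implies
$K(\omega\gv w)\Cle K(\omega\gv u,w)+K(\omega\gv v,w)+I(u:v\gv w)$. With (\ref{modular}) this gives
\begin{equation}\label{phi}
\varphi(A\cap A')\leq\varphi(A)+\varphi(A')+O(\eps)\,,
\end{equation}
with a constant that does not depend on $\theta$. We choose $\theta$ so large that this error is
at most $\theta/2$, that $\varphi(\emptyset)>(k+2)\theta$, and that $\varphi(A)\geq\theta/2$ forces
$x_A$ to be $O(\eps)$-stochastic given $z$.

If $\varphi(V')>\theta$, put $A_1:=V'$ and $D:=D_0$. Otherwise, order $V'$ topologically. For
$i=0,\dots,k+1$, let $t_i$ be the first node with $\varphi(V'_{\leq t_i})\leq(k+2-i)\theta$, and put
$D:=D_0\cup\{t_0,\dots,t_{k+1}\}$. For $i=1,\dots,k+1$, let $A_i$ be the set of non-descendants in
$G'$ of the closed interval $[t_{i-1},t_i]$. Since $A_i\cap V'_{\leq t_i}=V'_{<t_{i-1}}$,
ineq.~(\ref{phi}) yields
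\[
\varphi(A_i)\geq(k+3-i)\theta-(k+2-i)\theta-\theta/2=\theta/2\,.
\]
Consider a node of $V'$ that has no $t_i$ as an ancestor. Its at most $k$ ancestors miss one of the
$k+1$ disjoint open intervals $(t_{i-1},t_i)$, so it lies in some $A_i$.

In both cases, every $x_{A_i}$ is $O(\eps)$-stochastic given $z$, and every $j\in J$ lies in some
$A_i$ or is a descendant of $D$ in $G-Z$. In the latter case, take a shortest path from $D$ to $j$
in $G-Z$. All its edges except possibly the last are screening. Thus $j\in D$, or $j$ has a parent
outside $Z$ among the $O(1)$ nodes that can be reached from $D$ along zero or more screening edges.

We can therefore partition $J$ into $O(1)$ simple sets of three kinds: single nodes, sets with a
further common parent outside $Z$, and subsets of some $A_i$. Sets of the first kind are good, and
those of the second kind are good by induction.

\pf{{\it Step 3: coding a set $J'\subseteq J\cap A_i$.}} Write $A:=A_i$. By (\ref{avg}) and
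(\ref{inherit}), Lemma~\ref{transfer} applies to the graph induced on $A$, with $a=O(\eps)$. Let $Q$
be the resulting distribution and put $\lambda:=-\sum_{j\in J'}\log Q_j(x_j|x_{\pa_A(j)})$. Describe
$x_A$ in three stages: the nodes in $\nd_A(J')$ using $Q$, then $J'$ from its parents, then the rest
using $Q$. This gives
\[
K(x_A\gv z)\leq-\log Q(x_A)-\lambda+K(x_{J'}\gv x_{\pa(J')})+O(\eps)\,.
\]
As $-\log Q(x_A)\leq K(x_A\gv z)+O(\eps)$, we conclude that
$\lambda\leq K(x_{J'}\gv x_{\pa(J')})+O(\eps)$.

Every node $j\in J'$ finds $z^*$ in its input $pa_j^\star$. Let the code consist of $Z$, $A$, and a
program of length $O(\eps)$ that computes the tables from $z^*$. On inputs where this program does
not produce valid tables, the code enumerates the zero semimeasure. Its cost on $J'$ is $\lambda$, so
$J'$ is good. This proves the claim and the theorem. $\Box$

\section{Graphs for which the equivalence breaks down}
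\label{Sec:sharp}

We now show that tameness cannot be weakened when the in-degree is bounded. There are two
obstructions, both with nodes $v_0$ and $v_i,w_i$ for $i=1,\dots,m$. The {\it $m$-chain} is the path
$v_0\to v_1\to w_1\to v_2\to w_2\to\cdots\to w_m$. The {\it $m$-spider} has the edges
$v_0\to v_i\to w_i$.

\begin{Theorem}[exact range of the equivalence]${}$\\ \label{sharp}
For a class ${\cal C}$ of DAGs of bounded in-degree, the following are equivalent:
\begin{enumerate}[{\em (a)}]
\item For every $c$ there is a $c'$ such that III with constant $c$ implies I with constant $c'$, for
all $G\in{\cal C}$, all strings, and all $\eps\geq\log 2n$.
\item For some $m$, no graph in ${\cal C}$ has an induced $m$-chain or an induced $m$-spider.
\item For some $k$, all graphs in ${\cal C}$ are $k$-tame.
\end{enumerate}
\end{Theorem}

\pf{Proof:} (c) $\Rightarrow$ (a) follows from Theorem~\ref{main}.

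(b) $\Rightarrow$ (c): Let $\Delta$ bound the in-degree. Shortest directed paths are induced, so each
node has at most $\sum_{i<2m}\Delta^i$ ancestors. Suppose that $M$ screening edges $v_0\to v_i$ leave
$v_0$. For each $i$ choose a child $w_i$ of $v_i$ that is not a child of $v_0$. A node belongs to at
most $\Delta$ of the pairs $\{v_i,w_i\}$. Hence at most $2\Delta^2$ pairs contain a parent of a node of
a given pair. Join two distinct pairs if one contains a parent of a node of the other; this includes
overlapping pairs. The resulting graph has average degree at most $4\Delta^2$, so it has an independent
set of size at least $M/(4\Delta^2+1)$. These pairs form an induced spider with $v_0$. Thus
$M<m(4\Delta^2+1)$.

(a) $\Rightarrow$ (b): Fix a graph $G\in{\cal C}$ that contains one of the two trees as an induced
subgraph. Let $u=u_1\cdots u_m$ consist of blocks of length $b$, with $K(u)\geq mb$. Put $u$ on $v_0$,
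the suffix $u_{i+1}\cdots u_m$ on $v_i$, and the suffix $u_i\cdots u_m$ on $w_i$. All other nodes carry
the empty string. We take $\eps=b$ and let $b\to\infty$. The implicit constants may now depend on $G$.

Let $(S,T,R)$ be a separation. Two tree nodes that have no tree ancestor in $R$ are joined by a path
with no collider and no node of $R$. So we may assume that every tree node in $T$ has a tree ancestor
in $R$. The suffix on a node is at most one block longer than that on any of its tree ancestors.
Therefore $K(x_T\gv x_R)\leq b+O(\log b)$, and III holds with $c=2$ for large $b$.

Let $p$ be a code as in I with the corresponding constant $c'$. Supplying the stars costs $O(\log b)$
bits. By the coding theorem with $p$ as a condition,
\begin{eqnarray*}
\ell_p(V)&\geq&K(u|p)+\sum_iK(u_i|u_{i+1}\cdots u_m,p)-O(\log b)\\
&\geq&2K(u|p)-O(\log b)\;\geq\;2(m-c')b-O(\log b)\,.
\end{eqnarray*}
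On the other hand, $\ell_p(V)\leq(m+c')b+O(\log b)$. Hence $m\leq3c'$. $\Box$

\vspace{0.2cm}
The theorem has a concrete consequence for the sampling graph of \cite[Section~3.2]{JS}, in which a
source emits many strings and a machine transforms each of them. That graph contains a large induced
spider. Its independences therefore cannot certify, with a constant independent of the sample size,
that the machine has no direct access to the source. Adding arrows from the source to the outputs makes
the graph $4$-tame.

\section{Functional models with many noise terms}
\label{Sec:func}

Deriving the Markov conditions from a functional model requires no restriction on the graph. A
{\it $c$-model} for $x$ consists of a program $q$ with $|q|\leq c\eps$ and noise strings
$\nu_1,\dots,\nu_n$ such that $x_j=q(j,x_{\pa(j)},\nu_j)$ for all $j$, and
\[
I(\nu_S:\nu_{V\setminus S}\gv S)\leq c\,(\eps+I(S:\nu))\qquad\hbox{for all }S\subseteq V\,.
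\]
For fixed $n$ and $\eps$, this is the algorithmic model of causality in \cite{JS}.

\begin{Theorem}[functional models and Markov conditions]${}$\\ \label{func}
Let $\eps\geq\log 2n$.
\begin{enumerate}[{\em (a)}]
\item For every DAG, a tuple with a $c$-model satisfies I, II, and III with a constant that depends
only on $c$.
\item Let $G$ be $k$-tame and $\eps\geq\log(2n+\sum_j|x_j|)$. If $x$ satisfies one of I--III with
constant $c$, then it has a $c'$-model, where $c'$ depends only on $k$ and $c$.
\end{enumerate}
\end{Theorem}

For the proof we need the fact that typicality passes to marginals.

\begin{Lemma}[conservation of typicality]${}$\\ \label{cons}
Let $P$ be a semimeasure on pairs, enumerated from below by a program of length at most $a$, where
$a\geq1$. If $-\log P(u,v)\leq K(u,v)+a$, then its marginal satisfies $-\log P(u)\leq K(u)+O(a)$.
\end{Lemma}

\pf{Proof:} Put $s:=\lfloor-\log P(u)\rfloor-K(u)$ and assume $s\geq2$. The function
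$2^{K(u)+s}P(u,\cdot)$ is a semimeasure that can be enumerated from $u^*$, $s$, and the program for $P$.
By (K3), $K(u,v)\leq-\log P(u,v)-s+a+O(\log s)$. Hence $s\leq2a+O(\log s)$. $\Box$

\pf{Proof of Theorem~\ref{func}:} (a) The noise satisfies II for the graph without edges, which is
$1$-tame. Theorem~\ref{main} gives semimeasures $\sigma_j$, enumerated by one program of length
$O(\eps)$, with $-\sum_j\log\sigma_j(\nu_j)\leq K(\nu)+O(\eps)$. Draw noise from $\prod_j\sigma_j$ and run
the model. This defines a semimeasure on pairs of an output tuple and a noise tuple. Its first marginal
is
\[
P(y)=\prod_jP_j(y_j|y_{\pa(j)})\,,\qquad\hbox{where}\quad
P_j(u|w):=\sum_{\xi:\ q(j,w,\xi)=u}\sigma_j(\xi)\,.
\]
Lemma~\ref{cons} gives $-\log P(x)\leq K(x)+O(\eps)$. This is I, with a plain code.

Let $\tau$ be a separation, take $S',T'$ from (M), and put $A:=S'\cup T'\cup R$. We add $\tau^*$ to the
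background and put $a:=\eps+I(\tau:x)$, so that now $-\log P(x)\leq K(x)+O(a)$. Let $P_A$ be the product
of the $P_j$ over $j\in A$. It dominates the marginal of $P$ on $A$. By (M), the marginals of $P_A$ satisfy
\[
P_A(x_{S'},x_R)\,P_A(x_{T'},x_R)=P_A(x_A)\,P_A(x_R)\,.
\]
Apply (K3) to the two factors on the left. For those on the right, apply Lemma~\ref{cons} first to $P$
and then to $P_A$. We obtain
\[
K(x_{S'},x_R)+K(x_{T'},x_R)\leq K(x_A)+K(x_R)+O(a)\,.
\]
This implies III, and hence II.

(b) The code constructed in Section~\ref{Sec:alg} uses only $O(1)$ shortest descriptions $(x_Z)^*$. Each
can be computed from $x_Z$ and the number $K(x_Z)$, which now takes $O(\eps)$ bits to specify. So I holds
with a plain code $P_j(\cdot|x_{\pa(j)})$.

Choose an integer $M\leq K(x)+O(\eps)$ with $2^MP_j(x_j|x_{\pa(j)})\geq2n$ for all $j$. Then
$K(M)=O(\eps)$. While $P_j(\cdot|w)$ is enumerated, assign $M$-bit strings to outputs so that each $u$ of
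positive weight eventually receives $\lceil2^MP_j(u|w)\rceil-1$ of them. This defines $q$.

The rest is a finite version of the ``no randomness from nothing'' argument (see \cite{BHS}). Among the
$2^{nM}$ noise tuples, the fraction that produces $x$ is at least
\[
\Big(1-\frac1{2n}\Big)^n\prod_jP_j(x_j|x_{\pa(j)})\geq2^{-K(x)-O(\eps)}\,.
\]
By (K3), the sum of $2^{-K(\nu)}$ over these tuples is at most $2^{-K(x)+O(\eps)}$. So one of them has
$K(\nu)\geq nM-O(\eps)$. This tuple satisfies I for the graph without edges, with the uniform code.
Theorem~\ref{main} gives the required independence. $\Box$

\section{Conclusions}

The algorithmic Markov condition can be applied to large collections of objects without merging them
into a few groups. Our results are the following.

\vspace{0.2cm}\noindent
(1) On $k$-tame graphs, the recursive, local, and global conditions are equivalent at every precision
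$\eps\geq\log 2n$. The constants depend neither on the number of strings nor on their lengths.

\vspace{0.2cm}\noindent
(2) For bounded in-degree, long induced chains and large induced spiders are the only obstructions to
such an equivalence.

\vspace{0.2cm}\noindent
(3) Functional models imply the three conditions at this precision on every graph. On tame graphs the
converse holds up to a logarithm of the total length.

\vspace{0.2cm}
We have not optimized the dependence on $k$, which is at least linear by the proof of
Theorem~\ref{sharp}. We do not know whether the requirement $\eps\geq\log 2n$ can be lowered, and
Theorem~\ref{sharp} does not classify graphs of unbounded in-degree.

\end{document}
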